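# The price of choosing an anisotropic histogram by an information criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice among regular anisotropic histograms on $[0,1)^q$, for fixed $q\ge2$ and at most $n/(B\log^2n)$ cells. We show that the Kullback-Leibler bias in Castellan's risk bound cannot be replaced by the Hellinger bias: every deterministic penalty loses a factor $\log n$ on some density bounded from below. We then consider all criteria which give each histogram a score computed from its own cell counts. For dyadic partitions, and for Hellinger oracle inequalities holding with probability $1-1/n$, we determine the order of the smallest factor that can be achieved. It is $\log n$ for scores which are symmetric in the counts, as the classical ones are, and $\sqrt{\log n}$ for arbitrary scores. Pairwise comparisons of the same histograms lose only a constant.

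*AMS subject classifications:* 62G05, 62G07.
*Key words and phrases:* Akaike's information criterion, Hellinger distance, Histogram, Lower bound, Model selection.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from an unknown density $s$ with respect to the Lebesgue measure $\mu$ on $[0,1)^q$, and let $P_n$ be the empirical measure. A partition $m$ with $|m|$ cells gives the histogram

$$\hat s_m=\sum_{I\in m}\frac{P_n(I)}{\mu(I)}\mathbf 1_I ,$$

whose expectation we denote by $s_m$. Following Akaike (1973), one usually selects a partition $\hat m$ from a collection $\mathcal M$ by minimizing

$$\operatorname{crit}(m)=-P_n(\log\hat s_m)+\operatorname{pen}(m),\tag{1.1}$$

and then estimates $s$ by $\tilde s=\hat s_{\hat m}$.

Castellan (1999) gave a non asymptotic justification of this method. Her results cover the collection of all products of regular partitions with at most $n/(B\log^2n)$ cells, which she uses to adapt to anisotropic smoothness. If $s\ge\rho>0$ and $\int s(\log s)^2d\mu\le S$, Akaike's penalty gives

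$$\mathbb E\,h^2(s,\tilde s)\le C\inf_{m\in\mathcal M}\Big\{K(s,s_m)+\frac{|m|}n\Big\}+\frac{C(\rho,S,q,B)}n .\tag{1.2}$$

The loss is the squared Hellinger distance, whereas the bias is measured by the larger Kullback-Leibler information. Hence (1.2) does not say that $\tilde s$ is comparable to the best histogram. We ask whether a better proof, another penalty, or an altogether different criterion can remove this discrepancy.

Later work has gone in two directions. The first keeps the criterion (1.1). Massart (2007, Chapter 7) refines (1.2) with the same bias term, and Birgé and Rozenholc (2006) calibrate the penalty. Saumard and Navarro (2018) obtain oracle inequalities with $K$ on both sides. The second direction obtains $h^2$ on both sides by means of tests between pairs of estimators. Birgé (2006) does so by splitting the sample. Baraud and Birgé (2009) avoid splitting when the common refinement of $m$ and $m'$ has $O(|m|+|m'|)$ cells, a condition which anisotropic collections violate.

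Maximum likelihood is known to lack robustness in Hellinger distance on particular models (Birgé 2006; Baraud, Birgé and Sart 2017). We know of no lower bound for the selection of anisotropic histograms that holds for every penalty, or for every criterion.

In this paper $q\ge2$. We first show that, whatever the deterministic penalty, the risk of $\tilde s$ can exceed that of the best histogram by a factor of order $\log n$. The example satisfies Castellan's assumptions with fixed $\rho$ and $S$.

Next we replace (1.1) by an arbitrary function of $m$ and of the counts in the cells of $m$. Here we restrict ourselves to dyadic partitions and to bounds holding with probability $1-1/n$. The factor $\log n$ persists for every criterion which is symmetric in the counts, including leave-one-out cross validation and the usual description lengths. Without symmetry, the best factor is exactly of order $\sqrt{\log n}$. Thus some criterion is better than every penalized likelihood by an unbounded factor, and yet no criterion matches pairwise comparisons.

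Section 2 describes the framework and Section 3 states the results. Section 4 collects the inequalities that we need, the main one being an inequality for cycles of histograms. The theorems are proved in Section 5.

## 2 The statistical framework

### 2.1 Histograms

We fix $q\ge2$ and $B>0$, and set

$$N=\Big\lfloor\frac n{B\log^2n}\Big\rfloor,\qquad L=\lfloor\log_2N\rfloor .$$

Throughout, $n$ is larger than some $n_0(q,B)$.

Let $\mathcal M_n^r$ be the collection of partitions obtained by cutting the $i$-th side of the cube into $D_i$ equal intervals, with $D_1\cdots D_q\le N$. This is the collection of Castellan (1999, Section 3.3.2). Let $\mathcal M_n^d$ be the subcollection of dyadic partitions, for which $D_i=2^{a_i}$ and $\sum a_i\le L$. A cell of such a partition is specified by the first $a_i$ binary digits of the $i$-th coordinate, for each $i$. We call these the *digits of $m$*. The first two coordinates are denoted by $x$ and $y$, and $\langle a,b\rangle$ is the dyadic partition with exponents $(a,b,0,\dots,0)$.

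We write $\mathcal S_m$ for the set of densities which are constant on the cells of $m$, and $\Pi_m$ for the operator of averaging over these cells. Thus $s_m=\Pi_ms$. For dyadic partitions,

$$\Pi_m\Pi_{m'}=\Pi_{m'}\Pi_m=\Pi_{m\wedge m'},$$

where $m\wedge m'$ has the digits common to $m$ and $m'$.

### 2.2 The loss functions

For densities $t$ and $u$, let

$$h^2(t,u)=\frac12\int(\sqrt t-\sqrt u)^2d\mu,\qquad K(t,u)=\int t\log\frac tu\,d\mu .$$

We use the same notation for distributions on finite sets. One has

$$h^2(t,u)\le\frac12\int|t-u|\,d\mu\le\sqrt2\,h(t,u)\tag{2.3}$$

and (Massart 2007, Lemma 7.23)

$$2h^2(t,u)\le K(t,u)\le\big(4+2\log\|t/u\|_\infty\big)h^2(t,u).\tag{2.4}$$

Neither $h$ nor $K$ increases when one takes marginals or applies $\Pi_m$. Let $t\in\mathcal S_m$, and let $\sigma$ be a measure preserving map with $t\circ\sigma=t$. The triangle inequality gives

$$h(s,s_m)\le2h(s,t),\qquad h(s,s\circ\sigma)\le2h(s,t).\tag{2.5}$$

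Our benchmark for a collection $\mathcal M$ is

$$r_\zeta(s)=\min_{m\in\mathcal M}\Big\{h^2(s,s_m)+\frac{|m|+\zeta}n\Big\},\qquad r(s)=r_{\log n}(s).$$

Birgé and Rozenholc (2006) show that $\mathbb Eh^2(s,\hat s_m)\le h^2(s,s_m)+(|m|-1)/(2n)$. Lower bounds in terms of $r(s)$ therefore also hold in terms of $\min_m\mathbb Eh^2(s,\hat s_m)$.

### 2.3 Selection criteria

**Definition 2.1.** *A criterion is a family of deterministic functions $F_m$, $m\in\mathcal M$, with values in $\mathbb R\cup\{+\infty\}$, which may depend on $n$. It selects the minimizer $\hat m$ of $F_m(\hat s_m)$, ties being broken by a fixed order on $\mathcal M$. The criterion is symmetric if each $F_m(\hat s_m)$ is invariant under permutations of the counts $(nP_n(I))_{I\in m}$.*

No regularity is required of $F_m$. The criterion (1.1) is symmetric for every deterministic penalty. So are the leave-one-out criteria of Rudemo (1982) and Hall (1990), and the description lengths or marginal likelihoods built on exchangeable priors. Procedures in which the score of $m$ depends on other histograms, such as a data driven calibration of the penalty, are not criteria in this sense.

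We say that $m$ *beats* $m'$ if it is ranked before $m'$. This event depends only on $(\hat s_m,\hat s_{m'})$.

## 3 Model selection

### 3.1 Lower bound for penalized likelihood

**Theorem 3.1.** *Let $\mathcal M_n^d\subset\mathcal M\subset\mathcal M_n^r$, and let $\hat m$ minimize (1.1) for an arbitrary deterministic function $\operatorname{pen}:\mathcal M\to\mathbb R$. There is a density $s$ with $1/2\le s\le n$ and $\int s(\log s)^2d\mu\le2$ such that*

$$\mathbb P_s\Big[h^2(s,\tilde s)\ge\frac{\log n}{800}\,r(s)\Big]\ge1-\frac1n .$$

In particular $K$ cannot be replaced by $h^2$ in (1.2), for any penalty. For such densities, (2.4) shows that the right-hand side of (1.2) is $O(r(s)\log n)$. Castellan's bound thus gives the exact order of the loss.

### 3.2 Lower bounds for other criteria

**Theorem 3.2.** *For every symmetric criterion on $\mathcal M_n^d$, there is a bounded density $s\ge1/2$ such that*

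$$\mathbb P_s\Big[h^2(s,\tilde s)\ge\frac{\log n}{800}\,r(s)\Big]\ge\frac1{\log n}.$$

**Theorem 3.3.** *For every criterion on $\mathcal M_n^d$, there is a bounded density $s\ge1/4$ such that*

$$\mathbb P_s\Big[h^2(s,\tilde s)\ge\frac{\sqrt{\log n}}{400}\,r(s)\Big]\ge\frac1{\log n}.$$

Both proofs show that a better criterion would have cyclic preferences, as in Condorcet's paradox. The fact that the ranking of two histograms ignores all the others plays the role of Arrow's (1951) independence axiom.

The exponent $1/2$ comes from two kinds of features. For a narrow peak of mass $p$, ignoring one digit costs about $p$ in squared Hellinger distance, and ignoring all of them costs no more. For oscillations spread over $L$ digits, each digit costs about $1/L$ and the costs add up. One digit at a time, it pays to give up oscillations in $y$ in order to resolve a peak in $x$, by a factor $pL$. For all digits together the opposite choice is better, by a factor $1/p$. The two factors agree when $p=L^{-1/2}$.

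### 3.3 Matching upper bounds

**Theorem 3.4.** *Let $\mathcal M=\mathcal M_n^d$. In each of the following cases one has, for every density $s$ and every $\zeta>0$,*

$$\mathbb P_s\big[h^2(s,\tilde s)\le C(q)\,R_n\,r_\zeta(s)\big]\ge1-e^{-\zeta}.$$

*(a) $R_n=\log n$, for the criterion (1.1) with $\operatorname{pen}(m)=102L|m|/n$.*

*(b) $R_n=\sqrt{\log n}$, for a suitable criterion depending only on $n$, $q$ and $B$.*

*(c) $R_n=1$, for the rule which minimizes*

$$\max_{m'\in\mathcal M}\Big[h^2(\hat s_{m'},\hat s_{m\wedge m'})-\frac{16|m'|}n\Big]_++\frac{|m|}n .$$

The main assertion is (b). The rule in (c) is an instance of the method of Goldenshluger and Lepski (2011). Parts (a) and (c) follow from standard arguments and are included for comparison.

Define the *price* of a rule as the smallest $R\ge1$ such that $\mathbb P_s[h^2(s,\tilde s)>R\,r(s)]\le1/n$ for all densities $s$. The theorems give the following orders on $\mathcal M_n^d$. They are unchanged if one considers only bounded densities $s\ge1/4$.

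| Class of rules | Smallest price |
|---|---|
| Penalized likelihood | $\log n$ |
| Symmetric criteria | $\log n$ |
| All criteria | $\sqrt{\log n}$ |
| All selection rules | $1$ |

**Remark.** The unfavorable densities depend on $n$. Unlike Theorem 3.1, Theorems 3.2 and 3.3 concern deviations, and do not give an unbounded factor for the expected loss. We leave that question open, as well as their extension to $\mathcal M_n^r$. The criterion in (b) results from a finite construction, and we do not claim that it can be computed efficiently.

## 4 Exponential bounds and Hellinger inequalities

### 4.1 Exponential bound for the estimation errors

Agrawal (2020) proved that $\mathbb E\exp[\lambda nK(\hat s_m,s_m)]\le(1-\lambda)^{-(|m|-1)}$ for every $s$, every finite partition $m$ and $0\le\lambda<1$. Put $z=\zeta+q$. Taking $\lambda=1/2$, we get

$$\mathbb P\big[nK(\hat s_m,s_m)>4|m|+2z\big]\le e^{-|m|-z}.$$

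Since $|m|\ge\sum(D_i-1)$, we have $\sum_me^{-|m|}\le(1-e^{-1})^{-q}\le e^q$. Hence, on an event $\Omega_\zeta$ of probability at least $1-e^{-\zeta}$,

$$2h^2(\hat s_m,s_m)\le K(\hat s_m,s_m)\le\frac{4|m|+2z}n\qquad\text{for all }m\in\mathcal M_n^r.\tag{4.6}$$

### 4.2 A chain rule

Inequalities of the following type are due to Jayram (2009); see also Foster, Han, Qian and Rakhlin (2024). We include a short proof.

**Lemma 4.1.** *Let $P$ and $Q$ be two laws of a finitely valued vector $(Z_1,\dots,Z_k)$. Let $P_j$ and $Q_j$ be the corresponding conditional laws of $Z_j$ given $Z_1,\dots,Z_{j-1}$. Then*

$$h^2(P,Q)\le10\sum_{j=1}^k\mathbb E_P\,h^2(P_j,Q_j).$$

*Proof.* Denote the sum by $\eta$ and work under $P$. Let $\Lambda_j=\prod_{i\le j}\sqrt{Q_i(Z_i)/P_i(Z_i)}$. The conditional expectation of $\Lambda_j$ given the past is $\Lambda_{j-1}(1-h^2(P_j,Q_j))$, and $(\Lambda_j^2)$ is a supermartingale.

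Let $\tau$ be the first $j$ with $\Lambda_j>2$, or $k$ if there is none. Then $1-\mathbb E\Lambda_\tau\le2\eta$ and $\mathbb E\Lambda_\tau^2\le1$, so that $\mathbb E(\Lambda_\tau-1)^2\le4\eta$. Moreover,

$$\Lambda_\tau-\Lambda_k\le\Lambda_\tau\mathbf 1_{\{\Lambda_\tau>2\}}\le2(\Lambda_\tau-1)^2.$$

Therefore $h^2(P,Q)=1-\mathbb E\Lambda_k\le2\eta+8\eta$. □

### 4.3 A matrix inequality

**Lemma 4.2.** *Let $d_1,\dots,d_J$ be functions on a finite set, with nonnegative integer values, and let $c_{ij}\in[0,1]$. Assume that*

*(i) $\sum_jd_j(i)\le L$ for every $i$;*

*(ii) if $j<j'$, then $d_j$ is constant on $\{d_{j'}>0\}$;*

*(iii) $\sum_{i:\,d_j(i)\le d}c_{ij}\le d$ for every $j$ and every integer $d\ge0$.*

*Then the matrix $(c_{ij})$ has Euclidean operator norm at most $9\sqrt L$.*

*Proof.* Let $u_i\ge0$ and $\sigma_j=\sum_ic_{ij}u_i$. We must show that $\sum\sigma_j^2\le81L\|u\|^2$. Call the level sets $\{d_j=d\}$, $d\ge1$, the *stages* of $j$. By (iii), $c_{ij}$ vanishes outside the stages of $j$. We divide the indices $j$ with $\sigma_j>0$ into two classes.

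The first class consists of those $j$ for which some stage $\{d_j=d\}$ contributes at least $\sigma_j/3$ to $\sigma_j$. The Cauchy-Schwarz inequality and (iii) give

$$\sigma_j^2\le9d\sum_{i:\,d_j(i)=d}u_i^2\le9\sum_id_j(i)u_i^2 .$$

By (i), the sum over this class is at most $9L\|u\|^2$.

For $j$ in the second class, accumulate stages until their contribution reaches $\sigma_j/3$. It is then less than $2\sigma_j/3$. This splits $\{d_j>0\}$ into two unions of stages, $A_j$ and $A_j'$, each contributing at least $\sigma_j/3$.

Fix $\tau>0$, and let $\mathcal J_\tau$ be the set of indices of the second class with $\sigma_j\ge6\tau$. Among the sets $A_j,A'_j$ with $j\in\mathcal J_\tau$, one can find $|\mathcal J_\tau|$ disjoint ones. Indeed, run through $\mathcal J_\tau$ in increasing order while maintaining a disjoint family. By (ii), the set $\{d_j>0\}$ is contained in every member of the current family that it meets. Remove this member if there is one, and add $A_j$ and $A_j'$. The family grows by at least one.

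Each set $A$ in the final family satisfies $\sum_{i\in A}c_{ij}u_i\ge2\tau$ for its index $j$. Since $\sum_ic_{ij}\le L$, the terms with $u_i<\tau/L$ contribute at most $\tau$. Consequently

$$\tau|\mathcal J_\tau|\le\sum_iu_i\mathbf 1_{\{\tau\le Lu_i\}}.$$

Integration over $\tau>0$ shows that the sum of $\sigma_j^2/72$ over the second class is at most $L\|u\|^2$. Adding the two classes gives the result. □

### 4.4 Cycles of histograms

Let $m,m'\in\mathcal M_n^d$, $t\in\mathcal S_m$ and $t'\in\mathcal S_{m'}$. We call $(m,t)$ and $(m',t')$ *compatible* if $\Pi_{m'}t=\Pi_mt'$. Two dyadic histograms built from the same sample are compatible.

**Proposition 4.3.** *Let $(m_i,t_i)$, $i\in\mathbb Z/k\mathbb Z$, be such that consecutive pairs are compatible. Set*

$$\delta_i=h^2(t_i,\Pi_{m_{i+1}}t_i),\qquad\varepsilon_i=h^2(t_{i+1},\Pi_{m_i}t_{i+1}).$$

*Then $\sum\delta_i^2\le A^2\sum\varepsilon_i^2$, with $A=1440\,q\sqrt L$.*

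*Proof.* It is enough to prove this for finite paths of compatible pairs which start at the uniform density on the trivial partition. Indeed, one can then enter the cycle and go round it $T$ times. This gives $T\sum\delta_i^2\le A^2(1+T\sum\varepsilon_i^2)$, and we let $T\to\infty$.

• *Blocks of digits.* We perform step $i$ of the path in two parts. First we delete the digits of $m_i$ which are not digits of $m_{i+1}$. This replaces $t_i$ by $\bar t_i=\Pi_{m_{i+1}}t_i$. Then we add the missing digits of $m_{i+1}$, one coordinate at a time, the current density being the projection of $t_{i+1}$ on the current partition.

The digits added in one such operation form a *block*. We number the blocks in order of creation. Let $e_j$ be the squared Hellinger distance between the densities just before and just after the creation of block $j$. If this occurs at step $i$, both densities are within $\sqrt{\varepsilon_i}$ of $\bar t_i$, by contraction. Thus

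$$e_j\le4\varepsilon_i.\tag{4.7}$$

A deleted digit leaves its block for good. If it is added again, it belongs to a new block.

At any time, let $Z_j$ be the vector of digits remaining in block $j$. Under the current density, let $P_j$ be the law of $Z_j$ given the earlier blocks, and let $\lambda_j$ be the uniform law on the same set. Put

$$H_j=\mathbb E\,h^2(P_j,\lambda_j),\qquad K_j=\mathbb E\,K(P_j,\lambda_j).$$

Both vanish for an empty block. At the creation of block $j$ we have $H_j=e_j$. The creation of later blocks changes neither $H_j$ nor $K_j$.

These two quantities compare the law of $(Z_1,\dots,Z_j)$ with the product of the law of $(Z_1,\dots,Z_{j-1})$ and $\lambda_j$. A deletion replaces both laws by marginals, so it cannot increase $H_j$ or $K_j$. When block $j$ has $d\ge1$ digits, $P_j\le2^d\lambda_j$, and (2.4) gives

$$H_j\le e_j,\qquad K_j\le6d\,e_j.\tag{4.8}$$

• *The cost of a deletion.* Consider the deletion at step $i$. Let $Z_j'$ be the part of $Z_j$ which is kept, and let $H_j',K_j'$ be the new values of $H_j,K_j$. Let $P$ and $Q$ be the laws of the digits of $m_i$ under $t_i$ and $\bar t_i$.

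The kernel $Q_j$ of Lemma 4.1 is the law of $Z'_j$ given $Z_1',\dots,Z_{j-1}'$, multiplied by the uniform law on the deleted digits of block $j$. Therefore

$$\mathbb E_PK(P_j,Q_j)=K_j-K_j',\qquad\mathbb E_Ph^2(Q_j,\lambda_j)=H_j'.$$

By (2.4) and the triangle inequality, $\eta_{ij}=\mathbb E_Ph^2(P_j,Q_j)$ satisfies

$$\eta_{ij}\le\tfrac12(K_j-K_j'),\qquad\eta_{ij}\le2H_j+2H_j'\le4e_j.\tag{4.9}$$

Write $\eta_{ij}=4c_{ij}e_j$ with $c_{ij}\in[0,1]$. We take $c_{ij}=0$ if $e_j=0$, or if block $j$ is empty or not yet created. Lemma 4.1 gives

$$\delta_i\le40\sum_jc_{ij}e_j.\tag{4.10}$$

• *Summation.* Fix a coordinate and consider only its blocks. Let $d_j(i)$ be the number of digits in block $j$ just before the deletion at step $i$, with the value $0$ before its creation. We check the assumptions of Lemma 4.2.

Assumption (i) holds because a partition has at most $L$ digits. The finest digits of a coordinate are deleted first, so a block loses no digit as long as a later block of that coordinate remains nonempty. This gives (ii). For (iii), sum the first inequality in (4.9) from the first step at which $1\le d_j(i)\le d$. By (4.8), the corresponding $\eta_{ij}$ add up to at most $3de_j$.

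Each step creates at most one block per coordinate. We apply Lemma 4.2 to each of the $q$ coordinates, and deduce from (4.7) and (4.10) that

$$\|\delta\|\le40\cdot q\cdot9\sqrt L\cdot4\|\varepsilon\|.\qquad\square$$

## 5 Proofs of the theorems

Recall that $L\sim\log_2n$ and $L\le\log_2n$. In Sections 5.2 and 5.3, $V=2^\nu$ denotes the largest power of two such that $3V\le L$. For $n$ large enough,

$$V\ge4,\qquad\frac{\log n}6\le V\le\frac{\log n}2,\qquad w:=\frac{N+\log n}n\le V^{-3/2}.\tag{5.11}$$

### 5.1 Proof of Theorem 3.1

Let $M=2^{\lceil3L/4\rceil}$ and $\mathcal G_i=\{m\in\mathcal M:D_i\ge M\}$ for $i=1,2$. Both sets are nonempty. Exchanging $x$ and $y$ if necessary, we may assume that some $m^*\in\mathcal G_2$ minimizes the penalty over $\mathcal G_1\cup\mathcal G_2$.

Let $\psi$ take the values $1$ and $-1$ alternately on $8M$ equal intervals of $[0,1)$. Put $p=L^{-2}$, $\theta^2=1/(10L)$ and $s=f(x)g(y)$, where

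$$f=1+\theta\psi,\qquad g=1-p+pM\mathbf 1_{[0,1/M)} .$$

For large $n$ we have $1/2\le s\le2M\le n$, and $s\le2$ outside the strip $\{y<1/M\}$. The strip has probability at most $p+1/M$, whence $\int s(\log s)^2d\mu\le2$. The partition with $D_1=8M$ and all other $D_i=1$ has bias $h^2(g,1)\le p$. Therefore $r(s)\le2L^{-2}$.

• Let $m\notin\mathcal G_1$. The mean of $\psi$ on an interval longer than $1/M$ is at most $1/8$ in absolute value. So the $x$-marginals of $s$ and $s_m$ differ everywhere by at least $7\theta/8$. By (2.3) and (2.5),

$$h^2(s,\hat s_m)\ge\frac18\Big(\frac{7\theta}{16}\Big)^2\ge\frac1{420L}\ge\frac{\log n}{800}\,r(s).$$

• It remains to show that $\hat m\notin\mathcal G_1$ with probability at least $1-1/n$. We have

$$P_n(\log\hat s_m)=K(\hat s_m,s_m)+P_n(\log s_m).$$

Apply (4.6) with $\zeta=\log(2n)$ to the first term. For the second, note that $|\log s_m|\le\log n$ and $|\mathcal M|\le n^q$. By Hoeffding's inequality, all the $P_n(\log s_m)$ are within $n^{-1/4}$ of their expectations with probability at least $1-1/(2n)$. Hence, with probability at least $1-1/n$,

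$$P_n(\log\hat s_m)=K(s_m,1)+O(L^{-2})\qquad\text{uniformly over }\mathcal M.$$

If $m\in\mathcal G_1$, then $D_2\le N/M\le2^{L/4+1}$. The density $s_m$ is a product. Using $K(f,1)\le\theta^2$ for the first factor and convexity for the second, we get

$$K(s_m,1)\le\theta^2+p\log D_2\le\frac{0.28+o(1)}L .$$

For $m^*$, let $E$ be the union of the cells meeting the strip. Then $\mu(E)\le2/M$, and $E$ has probability at least $p$. The inequality $K(t,1)\ge\int t\phi\,d\mu-\log\int e^\phi d\mu$, with $\phi=\log(pM)\mathbf 1_E$, gives

$$K(s_{m^*},1)\ge p\log(pM)-2p\ge\frac{0.51-o(1)}L .$$

Thus $m^*$ has a strictly larger likelihood than every member of $\mathcal G_1$, and no larger penalty. □

### 5.2 Proof of Theorem 3.2

We divide the mass into $V$ parts, concentrated at $V$ successive scales. Concentrating all parts but one by a single digit gives the same list of cell probabilities as concentrating one part by $V-1$ digits. This shift is similar to the embezzlement construction of van Dam and Hayden (2003). To handle arbitrary scores, we realize a whole cycle of such shifts on one probability space.

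• *A cycle of random words.* Let $\ell=V-1$. We identify $\mathbb Z/V\mathbb Z$ with $\{0,\dots,\ell\}$ and with the words of $\nu$ bits. Take the following independent uniform variables:

- an element $v$ of $\mathbb Z/V\mathbb Z$ and a bit $\beta$;
- two words $\xi,\xi'$ of $\ell$ bits;
- words $W_1,\dots,W_\ell$ of $\ell-1$ bits;
- a word of $L-\nu-2\ell+1\ge1$ bits.

Let $T$ be the last of these words, with its final bit multiplied by $\beta$. Set $W_0=W_\ell$ and

$$U_j=(\beta\xi_1',\dots,\beta\xi_j',\xi_{j+1},\dots,\xi_\ell),\qquad0\le j\le\ell.$$

For $k\in\mathbb Z/V\mathbb Z$, define the word of $L$ bits

$$Y_k=(v,U_{v-k},W_{v-k},T).$$

Fix $k$ and put $j=v-k$. We define three words $\Gamma,G,G'$, of lengths $L-\ell$, $\ell$ and $\ell$, by

$$\begin{aligned}
&\Gamma=(v,\ U_j\text{ without its }j\text{-th bit},\ T),&&G=(W_j,\beta\xi'_j),&&G'=(W_{j-1},\xi_j)&&\text{if }j\ne0,\\
&\Gamma=(v,W_0,T),&&G=U_0,&&G'=U_\ell&&\text{if }j=0.
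\end{aligned}$$

The words $(\Gamma,G)$ and $(\Gamma,G')$ are obtained from $Y_k$ and $Y_{k+1}$ respectively by rearranging the bits after $v$, in a way which depends only on $k$ and $v$. They are therefore images of $Y_k$ and $Y_{k+1}$ under fixed bijections of $\{0,1\}^L$.

• *The densities.* For even $k$, let $s^{(k)}$ be the density of a point whose first $L$ digits in $x$ are $(\Gamma,G)$, whose first $\ell$ digits in $y$ are $G'$, and whose other digits are fair and independent. Put $m_k=\langle L,0\rangle$. For odd $k$, exchange $G$ and $G'$ in this definition and put $m_k=\langle L-\ell,\ell\rangle$. Parity is well defined since $V$ is even.

In both cases, under $s^{(k)}$, the cell of $m_k$ containing the point is given by $(\Gamma,G)$, and the cell of $m_{k+1}$ by $(\Gamma,G')$.

Given $\beta=1$ the point is uniform, so $s^{(k)}\ge1/2$. Given any value $v\ne k$, the word $G'$ is uniform and independent of $(\Gamma,G)$. So $s^{(k)}$ coincides with $\Pi_{m_k}s^{(k)}$ outside a union of cells of probability $1/V$, and

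$$r(s^{(k)})\le1/V+w\le2/V.$$

Every partition of $\mathcal M_n^d$ other than $m_k$ lacks the digit carrying the last bit of $\Gamma$ or the one carrying the last bit of $G$. Such a digit is fair under every density on that partition. Under $s^{(k)}$ it equals $1$ with probability at most $\frac14+\frac1{4V}\le\frac5{16}$. By (2.3) and (5.11), $\hat m\ne m_k$ implies

$$h^2(s^{(k)},\tilde s)\ge\frac12\Big(\frac3{16}\Big)^2\ge\frac1{64}\ge\frac{\log n}{800}\,r(s^{(k)}).$$

• *Conclusion.* Take $n$ independent copies of the whole family $(Y_k)$. Let $\Phi_k$ be the value of $F_{m_k}$ at the counts of the copies of $Y_k$. By symmetry, it does not depend on how words are assigned to cells. Hence $(\Phi_k,\Phi_{k+1})$ has the joint law of the scores of $m_k$ and $m_{k+1}$ under $s^{(k)}$.

The pairs $(\Phi_k,m_k)$ cannot increase strictly, in lexicographic order, all the way round the cycle. So for some $k$, the partition $m_k$ fails to beat $m_{k+1}$ under $s^{(k)}$ with probability at least $1/V\ge1/\log n$. □

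### 5.3 Proof of Theorem 3.3

Put $a_0=L-\nu-V$, so that $a_0\ge V$, and let $p=V^{-1/2}$. Let $v(y)=1+\lfloor Vy\rfloor$, which depends on the first $\nu$ digits of $y$. Let $\psi_i(y)$ be $1$ or $-1$ according as the $i$-th digit of $y$ is $0$ or $1$. For $0\le k\le V-1$ and $1\le l\le V$, define $s_{k,l}=f_k(x)g_l(y)$, where

$$f_k=1-p+p\,2^{a_0+k}\mathbf 1_{[0,2^{-a_0-k})},\qquad g_l(y)=1+\tfrac12\psi_{\nu+v(y)}(y)\mathbf 1_{\{v(y)\le l\}}.$$

These densities are bounded and at least $1/4$. For $k'\ge k$, averaging $f_{k'}$ over the digits beyond $a_0+k$ gives $f_k$. For $l'\ge l$, averaging $g_{l'}$ over the digits beyond $\nu+l$ gives $g_l$.

Let $s^*=s_{V-1,V}$ and $m_k=\langle a_0+k,\nu+V-k\rangle$. Each $m_k$ has exactly $L$ digits. By (2.3) and (5.11),

$$r(s_{k,V-k})\le V^{-3/2},\qquad r(s_{k,V-k+1})\le\frac2V\quad(k\ge1),\qquad r(s^*)\le\frac2{\sqrt V}.\tag{5.12}$$

The first two bounds use the partition $m_k$, and the third uses $m_0$.

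Let $m$ have $a$ digits in $x$ and $b$ digits in $y$, and let $t\in\mathcal S_m$. We claim that

$$h^2(s_{k,l},t)\ge\frac1{32\sqrt V}\qquad\text{if }a<a_0+k,\tag{5.13}$$

$$h^2(s_{k,l},t)\ge\frac{\#\{v:1\le v\le l,\ \nu+v>b\}}{32V}.\tag{5.14}$$

For (5.13), let $\sigma$ flip digit $a_0+k$ of $x$. With $u=p2^{a_0+k}\ge1$,

$$h^2(s_{k,l},s_{k,l}\circ\sigma)=\frac pu\big(\sqrt{1-p+u}-\sqrt{1-p}\big)^2\ge(\sqrt2-1)^2p\ge\frac p8 .$$

For (5.14), let $\sigma$ flip digit $\nu+v$ of $y$ on $\{v(y)=v\}$, for each $v$ that is counted. Each such $v$ contributes $(\sqrt{3/2}-\sqrt{1/2})^2/(2V)\ge1/(8V)$ to $h^2(s_{k,l},s_{k,l}\circ\sigma)$. In both cases $t\circ\sigma=t$, and (2.5) proves the claim.

Set $\alpha=1/(2V)$. By (5.11), it is enough to derive a contradiction from the assumption that all the densities $s=s_{k,l}$ satisfy

$$\mathbb P_s\Big[h^2(s,\tilde s)\ge\frac{\sqrt V}{128}\,r(s)\Big]<\alpha.\tag{5.15}$$

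• *Under $s_{k,V-k}$, we have $\hat m=m_k$ with probability greater than $1-\alpha$.* Any other partition has $a<a_0+k$ or $b<\nu+V-k$. Its loss is at least $1/(32V)$, by (5.13) or (5.14). The assertion follows from (5.12) and (5.15).

• *For $k\ge1$, under $s_{k,V-k+1}$, we have $\hat m=m_k$ with probability greater than $1-2\alpha$.* Let $\mathcal G_k$ be the set of partitions with $a\ge a_0+k$. By (5.12), (5.13) and (5.15), $\hat m\in\mathcal G_k$ with probability greater than $1-\alpha$.

The members of $\mathcal G_k$ have $b\le\nu+V-k$. Their histograms therefore have the same joint law under $s_{k,V-k+1}$ as under $s_{k,V-k}$. By the previous point, $m_k$ beats all the other members of $\mathcal G_k$ with probability greater than $1-\alpha$. This proves the assertion.

• *Under $s^*$.* Let $\mathcal E_1$ be the set of partitions with $a\le a_0$. For $2\le k\le V-1$, let $\mathcal E_k$ be the set of those with $a=a_0+k-1$.

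The members of $\mathcal E_k\cup\{m_k\}$ have $a\le a_0+k$. If $k\ge2$, they also have $b\le\nu+V-k+1$. If $k=1$, the densities $s^*$ and $s_{1,V}$ have the same factor in $y$. In either case these histograms have the same joint law under $s^*$ as under $s_{k,V-k+1}$. So $m_k$ beats all of $\mathcal E_k$ with probability greater than $1-2\alpha$, and

$$\mathbb P_{s^*}[\hat m\in\mathcal E_k]<2\alpha.$$

A partition outside all the $\mathcal E_k$ has $a\ge a_0+V-1$, hence $b\le\nu+1$. By (5.14), its loss under $s^*$ is at least $(V-1)/(32V)\ge1/64$. By (5.12) and (5.15), such a partition is selected with probability less than $\alpha$.

The total probability is thus less than $2\alpha(V-1)+\alpha<1$, a contradiction. □

### 5.4 Proof of Theorem 3.4

Write $b_m=h^2(s,s_m)$, $v_m=h^2(s_m,\hat s_m)$ and $\Delta(m,m')=h^2(\hat s_m,\Pi_{m'}\hat s_m)$. Note that $\Pi_{m'}\hat s_m=\hat s_{m\wedge m'}$. The projections commute and contract $h$, so the triangle inequality gives

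$$\sqrt{\Delta(m',m)}\le2\sqrt{v_{m'}}+\sqrt{b_m},$$

$$h(s,\hat s_{m'})\le2h(s,\hat s_m)+\sqrt{\Delta(m,m')}+\sqrt{v_{m'}}.$$

We work on $\Omega_\zeta$. By (4.6), for all $m$ and $m'$,

$$\Delta(m',m)\le2b_m+\frac{16|m'|+8z}n,\tag{5.16}$$

$$h^2(s,\hat s_{m'})\le20\Big[b_m+\frac{|m|+z}n+\Delta(m,m')+\frac{|m'|}n\Big].\tag{5.17}$$

Suppose that, for some $R\ge1$, the selected partition satisfies

$$\Delta(m,\hat m)+17R\frac{|\hat m|}n\le R\,\Delta(\hat m,m)+34R\frac{|m|}n\qquad\text{for all }m.\tag{5.18}$$

Then (5.16) gives

$$\Delta(m,\hat m)+\frac{|\hat m|}n\le R\Big[2b_m+\frac{34|m|+8z}n\Big],$$

and (5.17) yields $h^2(s,\tilde s)\le C(q)R\,r_\zeta(s)$. For (a) and (b) it thus suffices to prove (5.18) with $R$ of the announced order.

• *Proof of (a).* For all $m$ and $m'$,

$$P_n(\log\hat s_m)=K(\hat s_m,\hat s_{m\wedge m'})+P_n(\log\hat s_{m\wedge m'}).$$

The definition of $\hat m$ therefore implies

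$$K(\hat s_m,\hat s_{m\wedge\hat m})+\operatorname{pen}(\hat m)\le K(\hat s_{\hat m},\hat s_{m\wedge\hat m})+\operatorname{pen}(m).$$

Since $\hat s_{\hat m}\le2^L\hat s_{m\wedge\hat m}$, (2.4) gives (5.18) with $R=6L$.

• *Proof of (b).* Let $A$ be as in Proposition 4.3. Put $R=2A$ and $\pi(m)=17R|m|/n$. Consider the finite set of pairs $(m,t)$ where $m\in\mathcal M_n^d$ and $t$ is a possible value of $\hat s_m$. Say that $(m,t)$ *dominates* $(m',t')$ if the two are compatible and

$$h^2(t,\Pi_{m'}t)+\pi(m')>2A\,h^2(t',\Pi_mt')+2\pi(m).$$

This relation has no cycle. Along a cycle we would have, in the notation of Proposition 4.3,

$$\delta_i+\pi(m_{i+1})>2A\varepsilon_i+2\pi(m_i)$$

for all $i$. Squaring and summing would give

$$2\sum\delta_i^2+2\sum\pi(m_i)^2>4A^2\sum\varepsilon_i^2+4\sum\pi(m_i)^2,$$

which contradicts that proposition.

We may therefore define $F_m(t)$ as the length of the longest sequence of pairs ending at $(m,t)$ in which each pair dominates the next. This is a criterion in the sense of Definition 2.1. If $(m,t)$ dominates $(m',t')$, then $F_m(t)<F_{m'}(t')$. Hence no observed pair $(m,\hat s_m)$ dominates $(\hat m,\hat s_{\hat m})$. All observed pairs are compatible, so this is exactly (5.18).

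• *Proof of (c).* Let $Q(m)$ denote the maximum appearing in the rule. By (5.16), $Q(m)\le2b_m+8z/n$. For every $m$,

$$\Delta(m,\hat m)+\frac{|\hat m|}n\le Q(\hat m)+\frac{|\hat m|}n+\frac{16|m|}n\le Q(m)+\frac{17|m|}n .$$

We conclude by (5.17). □
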